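\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assump}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\minimise}{minimize}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{On the feasibility of convex scenario programs with discarded constraints: a short proof by induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romao, Papachristodoulou and Margellos showed that the sampling-and-discarding bound for convex scenario programs holds without its combinatorial factor if scenarios are discarded in batches, each containing the current support set. We give a short, self-contained proof of their theorem for all non-degenerate programs. Earlier proofs show that the whole cascade of programs is a compression scheme of a special kind. We examine only its first stage. Once the support set is fixed, the other scenarios range independently over the region that the minimizer satisfies, so the theorem follows by induction if it is stated for an arbitrary region. The same computation shows that the bound is tight.
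\end{abstract}

\begin{IEEEkeywords}
Scenario approach, sampling and discarding, support constraints, chance-constrained optimization.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ecisions} must often satisfy a constraint that depends on an uncertain parameter, whose distribution is known only through data. The scenario approach \cite{CC05} enforces the constraint on $m$ independent observations, and then asks how likely the resulting decision is to violate a new one. For convex programs in $d$ variables, Campi and Garatti \cite{CG08} gave a sharp answer in the form of a binomial sum with $d$ terms.

A lower cost can be obtained by discarding $r$ of the observations. The general bounds for this operation \cite{CG11,Cal10} consist of a binomial sum with $r+d$ terms, multiplied by $\binom{r+d-1}{r}$. Romao, Papachristodoulou and Margellos \cite{RPM23} proved that the factor can be dropped for a cascade of programs in which each stage discards its support scenarios, padded with other scenarios to a batch of size $d$. Values of $r$ that are not multiples of $d$ are studied in \cite{RMP21}.

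The proof in \cite{RPM23} builds an auxiliary set-valued map, shows that it has a unique compression set of size $r+d$, and invokes a theorem from \cite{MPL15}. Padding requires a second argument, with a lexicographically augmented cost. Calafiore has recently given a more transparent treatment. He computes the moments of the risk for any \emph{projective boundary} scheme \cite[Theorem~4.1]{Cal26a}, and verifies that the fully-supported cascade is such a scheme \cite[Proposition~B.2]{Cal26a}. He also shows that projectivity passes to general cascades \cite[Proposition~5]{Cal26b}. Boundaries of variable size are handled by building a further scheme with auxiliary random marks \cite[Corollary~4.6]{Cal26a}. Both approaches regard the cascade as a single decision rule, and so they must compare its run on a sample with its runs on subsamples.

This paper analyzes one stage at a time, which makes that comparison unnecessary for the bound. Its contributions are:
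\begin{itemize}
\item A proof of \cite[Theorems~3 and~4]{RPM23} by induction on the number of stages (Theorem~\ref{th:main}). It needs no compression set or boundary for the cascade, no augmented cost and no random marks. Padding is accounted for by Pascal's rule. Apart from basic integration theory, we use only the theorems of Helly and Weierstrass.
\item A proof of the tightness result \cite[Theorem~5]{RPM23} from the equality case of the same induction (Theorem~\ref{th:tight}).
\end{itemize}

The bounds themselves belong to \cite{RPM23}, and our tools for a single program are also known. The partition of the samples by their support set, its expression through the derivatives of a test function, and the use of such a function to recover the bound for $r=0$ are due to Campi and Garatti \cite{CG08,CG18}. The independence of the scenarios outside the support set is an elementary case of the Markov property of stopping sets in stochastic geometry; see \cite{Zuy99}. What we add is the induction over regions, and the observation that one sequence of test functions serves for all stages.

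Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:example} uses a scalar program to explain where the test functions come from. The main result is stated in Section~\ref{sec:main} and proved in full in Section~\ref{sec:proof}. Section~\ref{sec:tight} treats tightness, Section~\ref{sec:scope} shows that our conventions on sample sizes and padding lose no generality, and Section~\ref{sec:concl} concludes.

\section{Scenario optimization and support scenarios}
\label{sec:background}

\subsection{Scenario programs}

Let $(\Delta,\mathcal F,\PP)$ be a probability space, whose elements are called scenarios. Let $X\subseteq\mathbb R^d$ be closed and convex, let $c\in\mathbb R^d$, and let $g:\mathbb R^d\times\Delta\to\mathbb R$ be convex in its first argument. A point $x$ \emph{satisfies} $\delta$ if $g(x,\delta)\le0$, and \emph{violates} it otherwise. We write
\[
V(x)=\PP\{\delta\in\Delta: g(x,\delta)>0\}.
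\]

A \emph{list} is a finite sequence $T$ of scenarios, and $|T|$ is its length. A sublist $U\subseteq T$ is specified by its positions in $T$, so repeated scenarios count separately. Each list defines the program
\begin{equation}
\minimise_{x\in X}\ c^\top x\quad\text{subject to}\quad g(x,\delta)\le0\ \text{ for every entry $\delta$ of $T$}.
\label{eq:program}
\end{equation}

\begin{assump}[Existence and uniqueness]
\label{as:unique}
For every nonempty list $T$, program \eqref{eq:program} has a unique minimizer $z(T)$.
\end{assump}

We define $z(\emptyset)$ in the same way if the program without scenarios has a unique minimizer. Otherwise $z(\emptyset)$ is a formal symbol that violates every scenario. As usual in scenario theory, all maps and events under consideration are taken to be measurable. By uniqueness, for $U\subseteq T$,
\begin{equation}
z(U)=z(T)\iff z(U)\text{ satisfies every entry of }T\setminus U.
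\label{eq:same}
\end{equation}

\subsection{Support scenarios and non-degeneracy}

\begin{defi}[Support set]
The support set $\supp(T)$ is the sublist of those entries of $T$ whose individual deletion changes the minimizer. The list $T$ is \emph{non-degenerate} if $z(\supp(T))=z(T)$, and \emph{fully-supported} if $|\supp(T)|=d$.
\end{defi}

\begin{assump}[Non-degeneracy]
\label{as:nondeg}
For every $n$, $\PP^n$-almost every list of length $n$ is non-degenerate.
\end{assump}

This is the non-degeneracy assumption of \cite{CG18}, to which \cite{RPM23} refers. Imposing the two assumptions only for the sample size at hand gives equivalent hypotheses; see Proposition~\ref{pr:onesize}.

\section{Motivating example: a scalar scenario program}
\label{sec:example}

Let $\PP$ be uniform on $[0,1]$, and minimize $x\in[0,1]$ subject to $x\ge\delta$ for $m$ independent scenarios. Discard the largest scenario $r$ times. The final minimizer is the $(a+1)$-th smallest scenario, where $a=m-r-1$. Its violation probability exceeds $\epsilon$ exactly when it lies below $p=1-\epsilon$.

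For $n>a$, let $f_n(w)$ be the probability that $n$ scenarios all lie in $[0,w]$ and that their $(a+1)$-th smallest lies below $p$. If the largest scenario is $u$, then the others range independently over $[0,u]$. Hence $f_n(w)=n\int_0^w f_{n-1}(u)\,du$, starting from $f_a(u)=u^a\mathbf 1\{u<p\}$, and the probability of interest is $f_m(1)$.

This recursion is available because the interval containing the scenarios is allowed to vary. For a general program we will replace $[0,w]$ by an arbitrary region of probability $w$, and keep the same functions $f_n$.

\section{Discarding scheme and main result}
\label{sec:main}

The scheme of \cite{RPM23} repeats the following step. Given a list $T$ with $|T|>d$, delete $\supp(T)$, which has at most $d$ entries by Proposition~\ref{pr:support} below. Then delete the first $d-|\supp(T)|$ of the remaining entries, which we call the \emph{padding}. Denote the resulting list, of length $|T|-d$, by $T'$. Thus the labels that select the padding in \cite{RPM23} are here the positions in the list; other labellings are covered in Section~\ref{sec:order}.

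For a sample $S\sim\PP^m$, set
\[
S_0=S,\qquad S_{k+1}=S_k',\qquad x_k^\star(S)=z(S_k),\qquad k=0,\dots,\ell.
\]
The scheme returns $x_\ell^\star(S)$, which is computed after $r=\ell d$ scenarios have been discarded. It is convenient to bound the larger quantity
\[
\overline V(S)=\PP\{\delta\in\Delta: g(x_k^\star(S),\delta)>0\text{ for some }k\in\{0,\dots,\ell\}\}\ \ge\ V(x_\ell^\star(S)).
\]

\begin{theo}
\label{th:main}
Let Assumptions~\ref{as:unique} and~\ref{as:nondeg} hold. For every $\epsilon\in(0,1)$, $\ell\ge0$, $r=\ell d$ and $m>r+d$,
\begin{equation}
\PP^m\{V(x_\ell^\star(S))>\epsilon\}\ \le\ \PP^m\{\overline V(S)>\epsilon\}\ \le\ \sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.
\label{eq:main}
\end{equation}
\end{theo}

The bound on $V(x_\ell^\star(S))$ is \cite[Theorem~4]{RPM23}. It includes \cite[Theorem~3]{RPM23}, because a fully-supported list is non-degenerate by Proposition~\ref{pr:support}(i).

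\section{Proof of the main result}
\label{sec:proof}

\subsection{A single program}

We begin with two standard facts \cite{CC05,CG18}, and include their proofs.

\begin{prop}
\label{pr:support}
Let Assumption~\ref{as:unique} hold, and let $T$ be a list.
\begin{itemize}
\item[(i)] There is a sublist $U\supseteq\supp(T)$ with $|U|\le d$ and $z(U)=z(T)$.
\item[(ii)] If $T$ is non-degenerate and $B\subseteq T$, then
\[
\supp(T)=B\iff \supp(B)=B\text{ and $z(B)$ satisfies every entry of }T\setminus B.
\]
\end{itemize}
\end{prop}

\begin{proof}
If $U\subseteq T$ and $z(U)=z(T)$, then by \eqref{eq:same} every list between $U$ and $T$ has this minimizer too. In particular, $U\supseteq\supp(T)$.

\emph{Item (i):} We may assume $T\ne\emptyset$. The convex sets $\{x\in X:c^\top x<c^\top z(T)\}$ and $\{x:g(x,\delta)\le0\}$, for $\delta$ in $T$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has none. It includes the first set, since all the others contain $z(T)$. Hence $z(T)$ is optimal for a sublist $U$ with $1\le|U|\le d$, and $z(U)=z(T)$.

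\emph{Item (ii):} By the opening observation and non-degeneracy, a sublist has minimizer $z(T)$ exactly when it contains $\supp(T)$. So if $z(B)=z(T)$, then $\supp(B)=\supp(T)$, and the two conditions are equivalent by \eqref{eq:same}. If $z(B)\ne z(T)$, both conditions fail.
\end{proof}

Put $p=1-\epsilon$ and $a=m-r-d\ge1$. For $n\ge a$ and $w\in[0,1]$, define
\[
f_n(w)=
\begin{cases}
w^n, & w<p,\\[1mm]
\displaystyle\sum_{i=0}^{n-a-1}\binom ni(w-p)^ip^{\,n-i}, & w\ge p,
\end{cases}
\]
where an empty sum is zero and $0^0=1$. The right-hand side of \eqref{eq:main} is $f_m(1)$. For $n>a$,
\begin{equation}
f_n(w)=n\int_0^w f_{n-1}(u)\,du,\qquad\qquad w\,f_{n-1}(w)\le f_n(w).
\label{eq:f}
\end{equation}
Indeed, $f_n$ is continuous, vanishes at $0$, and has derivative $nf_{n-1}$ away from $p$. The difference $f_n(w)-wf_{n-1}(w)$ is zero for $w<p$, and by Pascal's rule it equals $\binom{n-1}{a}(w-p)^{n-1-a}p^{a+1}$ for $w\ge p$.

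For a measurable region $D\subseteq\Delta$ and a list $B$, write
\[
w=\PP(D),\qquad D_B=\{\delta\in D: z(B)\text{ satisfies }\delta\},\qquad w_B=\PP(D_B),
\]
and let $\cB_j=\{B\in D^j:\supp(B)=B\}$. Here $\cB_0$ consists of the empty list, which has mass one. Proposition~\ref{pr:support} and Assumption~\ref{as:nondeg} give the following description of $D^n$.
\begin{quote}
$(\ast)$ Up to a null set, $D^n$ splits into disjoint pieces, one for each choice of $j\le d$ positions for the support set. In such a piece, the chosen entries form an arbitrary $B\in\cB_j$, and the other entries form an arbitrary element of $(D_B)^{n-j}$.
\end{quote}

\begin{prop}
\label{pr:identity}
Let Assumptions~\ref{as:unique} and~\ref{as:nondeg} hold. For every measurable $D$ and every $n\ge a+d$,
\begin{equation}
f_n(w)=\sum_{j=0}^d\binom nj\int_{\cB_j}f_{n-j}(w_B)\,d\PP^j(B).
\label{eq:identity}
\end{equation}
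\end{prop}

\begin{proof}
Adding the probabilities of the pieces of $D^N$ in $(\ast)$ gives
\begin{equation}
w^N=\sum_{j=0}^{\min\{d,N\}}\binom Nj\int_{\cB_j}w_B^{N-j}\,d\PP^j(B),\qquad N=0,1,2,\dots
\label{eq:powers}
\end{equation}
By linearity, every polynomial $h$ satisfies
\begin{equation}
h(w)=\sum_{j=0}^d\int_{\cB_j}\frac{h^{(j)}(w_B)}{j!}\,d\PP^j(B).
\label{eq:poly}
\end{equation}
The function $f_{n-d}$ is continuous except for at most one jump. It is therefore a bounded pointwise limit on $[0,1]$ of continuous functions and, by the Weierstrass theorem, of polynomials. Integrating these polynomials $d$ times from $0$ and using the identity in \eqref{eq:f}, we obtain, after scaling, polynomials $h_\nu$ such that
\[
h_\nu^{(j)}/j!\ \longrightarrow\ \tbinom nj f_{n-j},\qquad j=0,\dots,d,
\]
boundedly at every point of $[0,1]$. Dominated convergence in \eqref{eq:poly} gives \eqref{eq:identity}.
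\end{proof}

\subsection{Induction on the number of stages}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For lists of length $n\in\{a,a+d,\dots,m\}$, define
\[
A(T)=\Delta\ \text{ if } n=a,\qquad A(T)=\{\delta:z(T)\text{ satisfies }\delta\}\cap A(T')\ \text{ if }n>a.
\]
Then $\overline V(S)=1-\PP(A(S))$. We claim that, for every measurable $D\subseteq\Delta$,
\begin{equation}
\PP^n\{T\in D^n:\PP(D\cap A(T))<p\}\ \le\ f_n(\PP(D)).
\label{eq:claim}
\end{equation}
The theorem is the case $n=m$, $D=\Delta$.

\emph{Base case:} For $n=a$, both sides of \eqref{eq:claim} equal $w^a\mathbf 1\{w<p\}$.

\emph{Induction step:} Suppose that the claim holds for length $n-d$ and all regions, and consider one piece in $(\ast)$. The $j$ positions of the support set $B$ determine the $d-j$ positions of the padding and the $n-d$ positions of $T'$. Given $B\in\cB_j$, the padding ranges over $(D_B)^{d-j}$, the list $T'$ ranges over $(D_B)^{n-d}$, and
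\[
D\cap A(T)=D_B\cap A(T').
\]
Use Fubini's theorem, apply the induction hypothesis to $T'$ with the region $D_B$, and sum over the pieces. The left-hand side of \eqref{eq:claim} is then at most
\begin{equation}
\sum_{j=0}^d\binom nj\int_{\cB_j}w_B^{d-j}f_{n-d}(w_B)\,d\PP^j(B)
\ \le\ \sum_{j=0}^d\binom nj\int_{\cB_j}f_{n-j}(w_B)\,d\PP^j(B)\ =\ f_n(w),
\label{eq:step}
\end{equation}
by the inequality in \eqref{eq:f}, used $d-j$ times, and by Proposition~\ref{pr:identity}.
\end{proof}

\section{Tightness of the bound of Theorem~\ref{th:main}}
\label{sec:tight}

The only loss in \eqref{eq:step} comes from padding. To pass from $\overline V$ to the final minimizer without loss, we use the following condition, which is \cite[Assumption~4]{RPM23}. The example of Section~\ref{sec:example} satisfies it.

\begin{assump}
\label{as:tight}
Let $C$ be a list of length at most $m$, let $k\le\ell$, and let $C_k$ be the list left after $k$ successive deletions of the support set. Then each entry $\delta$ of $\supp(C_k)$ is violated by $z(J)$ for every $J\subseteq C_k\setminus\{\delta\}$ with $|J|=d$.
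\end{assump}

\begin{theo}
\label{th:tight}
In the setting of Theorem~\ref{th:main}, suppose that $S_0,\dots,S_\ell$ are almost surely fully-supported. Then the second inequality in \eqref{eq:main} is an equality. If Assumption~\ref{as:tight} also holds, so is the first.
\end{theo}

The last assertion is \cite[Theorem~5]{RPM23}. Counterparts of the first, for auxiliary acceptance sets, underlie the proofs in \cite{RPM23,Cal26a}.

\begin{proof}
Take $D=\Delta$ and $N=m$ in \eqref{eq:powers}. The $j$-th term is the probability that $|\supp(S)|=j$, so it vanishes for $j<d$. Thus $w_B=0$ for almost every $B\in\cB_j$ with $j<d$, and this remains true for every smaller region $D$. All terms with $j<d$ in \eqref{eq:step} therefore vanish, and the induction gives equality in \eqref{eq:claim}.

Now let Assumption~\ref{as:tight} hold, and draw $\delta\sim\PP$ independently of $S$. Almost surely, all sublists of $(S,\delta)$ are non-degenerate. Suppose that some $x_k^\star(S)$ violates $\delta$, and take the least such $k$. Let $C$ consist of $\delta$ and the support sets of $S_0,\dots,S_\ell$, so that $|C|=r+d+1\le m$. By Proposition~\ref{pr:support}(ii), the first $k$ support sets deleted from $C$ are those of $S_0,\dots,S_{k-1}$. The minimizer of $C_k\setminus\{\delta\}$ is then $x_k^\star(S)$, which violates $\delta$, so $\delta$ belongs to $\supp(C_k)$. Assumption~\ref{as:tight} with $J=\supp(S_\ell)$ shows that $x_\ell^\star(S)$ violates $\delta$. By Fubini's theorem, $V(x_\ell^\star(S))=\overline V(S)$ almost surely.
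\end{proof}

\section{Scope of the assumptions}
\label{sec:scope}

The proofs above do not depend on this section. Its purpose is to show that they also cover other readings of the hypotheses in \cite{RPM23}.

\subsection{Assumptions at a single sample size}

The hypotheses of \cite{RPM23} are written for a given sample size $m$, whereas ours concern lists of every length. The former imply the latter, even if non-degeneracy is required only at the first stage.

\begin{prop}
\label{pr:onesize}
Let $m>d$. Suppose that \eqref{eq:program} has a unique minimizer whenever $1\le|T|\le m$, and that $\PP^m$-almost every list of length $m$ is non-degenerate. Then Assumptions~\ref{as:unique} and~\ref{as:nondeg} hold.
\end{prop}

\begin{proof}
\emph{Existence and uniqueness:} Given a nonempty list $T$, choose a sublist $B$ of largest optimal cost among those with $1\le|B|\le d$. For each $\delta$ in $T\setminus B$, the list $(B,\delta)$ has length at most $m$, so the proof of Proposition~\ref{pr:support}(i) applies to it. Its optimal cost is therefore no larger than that of $B$, and uniqueness gives $z(B,\delta)=z(B)$. Hence $z(B)$ is feasible for $T$, and is its unique minimizer.

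\emph{Non-degeneracy:} Suppose that lists of some length $n$ are degenerate with positive probability. In a degenerate list $T$, take a shortest sublist $B$ with $z(B)=z(T)$. It has at most $d$ entries, and one of them, say $\delta$, lies outside $\supp(T)$. With $U=T\setminus\{\delta\}$ and $J=B\setminus\{\delta\}$, we have
\[
\delta\in E(U,J):=\{\eta\in\Delta: z(J,\eta)=z(U)\ne z(J)\}.
\]
There are finitely many choices of positions. Hence, for $U\sim\PP^{n-1}$ and for the sublist $J$ of $U$ at some fixed set of fewer than $d$ positions, $\mathbb E[\PP(E(U,J))]>0$.

Append to $J$ a further $m-|J|\ge2$ independent scenarios. The resulting list has law $\PP^m$, and with probability $\mathbb E[\PP(E(U,J))^{m-|J|}]>0$ all the new entries lie in $E(U,J)$. On this event its minimizer is $z(U)$, and deleting one new entry does not change it. Its support set is thus contained in $J$. Since $z(J)\ne z(U)$, the list is degenerate, a contradiction.
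\end{proof}

\subsection{The order used for padding}
\label{sec:order}

Any labelling that is fixed in advance, or drawn independently of the sample, reduces to ours by permuting the sample. Labels may also be read from the values of the scenarios, for instance through a numerical score or a lexicographic order on $\Delta$.

\begin{prop}
Theorem~\ref{th:main} remains true if the padding consists of the lowest remaining entries in a fixed measurable total preorder on $\Delta$, with ties broken by position.
\end{prop}

\begin{proof}
Ties may instead be broken by independent uniform marks attached to the scenarios, because the sample sorted by its marks again has law $\PP^m$. Including the marks in the scenarios, we may assume that ties have probability zero.

For $b\in D$, let $D_{>b}$ be the part of $D$ strictly above $b$, and let $v_b=\PP(D_{>b})$. Splitting $D^N$ by the position of its lowest entry gives $\int_Dv_b^{N-1}\,d\PP(b)=w^N/N$ for all $N\ge1$. By the Weierstrass theorem, $b\mapsto v_b$ therefore carries $\PP|_D$ to Lebesgue measure on $[0,w]$.

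Let $A$ be any map from lists of length $n-1\ge a$ to subsets of $\Delta$ that satisfies \eqref{eq:claim} for all regions, and let $T^-$ be $T$ without its lowest entry. Since $D_{>b}\subseteq D$, the same splitting and \eqref{eq:f} give
\[
\PP^n\{T\in D^n:\PP(D\cap A(T^-))<p\}\le n\int_Df_{n-1}(v_b)\,d\PP(b)=f_n(w).
\]
So the map $T\mapsto A(T^-)$ also satisfies \eqref{eq:claim}. In the induction step, apply this fact $d-j$ times and take the region $D_B$. The entries outside $B$ then contribute at most $f_{n-j}(w_B)$, which yields the second sum in \eqref{eq:step} directly.
\end{proof}

\begin{remark}
The order cannot be chosen freely after inspecting the sample. Take $d=3$, $X=[0,1]^2\times\{0\}$ and uniform scenarios on $[0,1]$, and minimize $x_2-x_1$ subject to $x_1\le\delta\le x_2$. Let $\ell=4$ and $m\ge17$. The sample cuts $[0,1]$ into $m+1$ gaps. If padding follows the increasing order, $V(x_4^\star)$ is the sum of the first nine and the last five gaps. For the decreasing order, nine and five are exchanged. The gaps are distributed as independent unit exponentials divided by their sum, and are independent of that sum. Choosing the worse of the two orders thus gives
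\[
\mathbb E[V(x_4^\star)]=\frac{10+\mathbb E[\max\{G_1,G_2\}]}{m+1}=\frac{15+3/32}{m+1}.
\]
Here $G_1,G_2$ are independent sums of four unit exponentials, for which $\mathbb E[\min\{G_1,G_2\}]=\sum_{i,j=0}^3\binom{i+j}{i}2^{-i-j-1}=93/32$. Integrating \eqref{eq:main} over $\epsilon$ would give $\mathbb E[V(x_4^\star)]\le15/(m+1)$.
\end{remark}

\section{Concluding remarks}
\label{sec:concl}

The feasibility bound of \cite{RPM23} follows from the partition of a sample by its support set, applied once per stage. Removing a support set preserves the bound $f_n$ exactly, by \eqref{eq:identity}, and padding respects it, by \eqref{eq:f}. In the proof of Theorem~\ref{th:main}, convexity serves only to limit the size of a support set. Non-degeneracy is what gives the partition its product form $(\ast)$, and, as in \cite{RPM23}, degenerate programs are not covered.

\end{document}
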